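# Admissible rules for historical/temporal necessities in branching time are not recursively axiomatizable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ju and Zhou axiomatized the valid formulas of a branching-time logic with six operators: next moment, last moment, and strong/weak historical/temporal necessity. Their system uses special admissible rules, that is, rules that preserve validity. We prove three results about how far such a system can be improved. First, although validity is decidable, the admissible schematic rules form a $\Pi^0_1$-complete set, so no effective calculus derives exactly these rules. The lower bound holds even for rules whose single premise has a valid instance. Second, unifiability, the problem of whether a schema has a valid instance, is $\Sigma^0_1$-complete. Third, we classify the 64 fragments obtained by selecting operators. Unifiability is undecidable exactly when the fragment has weak historical necessity together with either strong temporal necessity and a tense operator, or strong historical necessity and the next-moment operator.

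**Keywords:** strong/weak historical/temporal necessities, admissible rules, unification, undecidability, accepted/expected timelines

## 1 Introduction

#### Our work

A rule is *admissible* in a logic if each of its instances with valid premises has a valid conclusion. Such rules can be added to an axiomatic system without harming soundness.

Ju and Zhou [JZ22] use this freedom to axiomatize their logic $\mathsf{SWHTN}$ of strong/weak historical/temporal necessities. Two of their rules, *from-Y-depth-to-derivability* and *from-root-to-derivability*, do not preserve truth throughout a given model. They are justified by cutting countermodels. One may hope that further rules of this kind would give a system complete for admissible rules as well as for valid formulas.

We show that no effective system achieves this. We also determine exactly which combinations of the six operators make it undecidable whether a schema has a valid instance.

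#### Our approach

In $\mathsf{SWHTN}$, weak historical necessity becomes vacuous once the present moment lies on no expected timeline. A formula without atoms can therefore identify a timeline by the instant at which it departs from expectation. We use departing timelines as tokens in the counters of a machine.

The language cannot say that exactly one token moves, so tokens may get lost. However, a substituted formula sees only boundedly many instants. On a suitable model, this forces the number of tokens to be the same long before and long after the computation. Hence none is lost.

#### The structure of this paper

Section 2 recalls the logic, and Section 3 defines rules and unifiers. Section 4 presents the encoding of machines, which Section 5 compares to earlier work. Section 6 states the results, and Section 7 concludes. The proofs occupy Appendices A–E.

# Part I

*This part fixes the logic and the problems.*

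## 2 Before discussing rules

We use the simplified semantics of [JZ22, Section 8.7], which has the same valid formulas as the semantics based on ontic systems.

**Definition 1 (Language and semantics).** Formulas are given by
$$\phi::=\bot\mid p\mid\neg\phi\mid(\phi\wedge\phi)\mid \mathsf X\phi\mid \mathsf Y\phi\mid[\![H]\!]\phi\mid[H]\phi\mid[\![T]\!]\phi\mid[T]\phi .$$
A *model* consists of a serial discrete rooted tree of *moments*, a valuation, a nonempty set $\mathtt{AT}$ of *accepted* timelines from the root, and a set $\mathtt{ET}\subseteq\mathtt{AT}$ of *expected* timelines. Formulas are evaluated at pairs $(\pi,i)$, where $\pi\in\mathtt{AT}$ and $i\in\mathbb N$ is an *instant*.

- An atom has the value given to it at the moment $\pi[i]$.
- $\mathsf X\phi$ is true if $\phi$ is true at $(\pi,i+1)$.
- $\mathsf Y\phi$ is true if $i=0$ or $\phi$ is true at $(\pi,i-1)$.
- A necessity applied to $\phi$ is true if $\phi$ is true at $(\lambda,i)$ for all $\lambda$ in its *domain*.

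The domains of strong and weak temporal necessity, $[\![T]\!]$ and $[T]$, are $\mathtt{AT}$ and $\mathtt{ET}$. The domains of strong and weak historical necessity, $[\![H]\!]$ and $[H]$, consist of the members of these sets that pass through $\pi[i]$. A formula is *valid* if it is true at every pair in every model.

Angle brackets denote duals, and $\mathsf Y'$ is $\neg\mathsf Y\neg$. The *tense operators* are $\mathsf X$ and $\mathsf Y$. The *depth* of a formula is the greatest nesting of tense operators in it.

A moment is *expected* if an expected timeline passes through it. This is expressed by
$$e:=\langle H\rangle\top .$$
Along a timeline, once $e$ is false it stays false.

## 3 Rules and unifiers

For a subset $S$ of the six operators, $\Phi_S$ denotes the formulas that use only Boolean connectives and operators from $S$.

**Definition 2 (Schemata and rules).** An *$S$-schema* is built like a formula of $\Phi_S$, with schematic letters in place of atoms. An *$S$-substitution* $\sigma$ assigns formulas of $\Phi_S$ to letters.

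- $\sigma$ is a *unifier* of a schema $\alpha$ if $\sigma\alpha$ is valid.
- An $S$-schema is *unifiable in $\Phi_S$* if some $S$-substitution unifies it.
- A rule $\alpha_1,\dots,\alpha_n/\beta$ of $S$-schemata is *admissible in $\Phi_S$* if every $S$-substitution unifying all $\alpha_i$ unifies $\beta$.

**Example 3.** The schema $x\leftrightarrow\neg\mathsf Xx$ has no unifier. In a model with one timeline and all atoms false, every formula eventually has a constant truth value. So the rule $x\leftrightarrow\neg\mathsf Xx\,/\,\bot$ is admissible, although $p\leftrightarrow\neg\mathsf Xp$ holds throughout some models.

**Definition 4 (Critical sets).** $S$ is *critical* if it includes one of the following sets:
$$\text{(a) }\{\mathsf Y,[\![T]\!],[H]\},\qquad \text{(b) }\{\mathsf X,[\![T]\!],[H]\},\qquad \text{(c) }\{\mathsf X,[\![H]\!],[H]\}.$$

Of the 64 sets, 16 are critical.

# Part II

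*This part turns machines into schemata and relates the construction to the literature.*

## 4 Our approach to computations based on departing timelines

### 4.1 Machines

A *machine* $P$ has two counters and a finite set of states, including an initial state $q_0$ and a halting state $h$. Every state other than $h$ has one instruction of the following kinds, where $l\in\{1,2\}$:

- $\mathrm{inc}(l,q')$: increment counter $l$ and go to $q'$.
- $\mathrm{test}(l,q',q'')$: if counter $l$ is zero, go to $q'$; otherwise decrement it and go to $q''$.

The run starts with empty counters. Once in $h$, the machine stays there without changing the counters. By appending emptying loops, we arrange that $h$ is reached only with empty counters. Whether $P$ halts is a $\Sigma^0_1$-complete problem [Min67].

### 4.2 Marks and gaps

We treat the three cases of Definition 4 together.

| Case | $\mathsf O$ | $\Box$ | $b$ | $k\ominus j$ |
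|---|---|---|---|---|
| (a) | $\mathsf Y'$ | $[\![T]\!]$ | $\neg e\wedge\mathsf Y'e$ | $k-j$ |
| (b) | $\mathsf X$ | $[\![T]\!]$ | $e\wedge\mathsf X\neg e$ | $k+j$ |
| (c) | $\mathsf X$ | $[\![H]\!]$ | $e\wedge\mathsf X\neg e$ | $k+j$ |

Thus $\mathsf O^j\phi$ is true at $(\pi,k)$ iff $k\ominus j\ge0$ and $\phi$ is true at $(\pi,k\ominus j)$. Intuitively, $\mathsf O$ refers to the previous step of the machine. In cases (b) and (c), the machine runs against the direction of time.

A timeline is *marked* at an instant where $b$ is true on it. Each timeline is marked at most once. Let $\Diamond$ be the dual of $\Box$, and put $\mathsf{gap}:=\neg\Diamond b$.

### 4.3 The schema of a machine

The letters have the following intuitive readings.

- $s_q$: the machine is in state $q$.
- $c_l$: this timeline is a token in counter $l$. An additional counter $0$ holds spare tokens.
- $u$: there was a gap recently.
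- $v,z$: parity bits, used as in Example 3.
- $d$: a test for disagreement between expected timelines.

For $l,i,j\in\{0,1,2\}$, put
$$\mathsf{old}_l:=\neg b\wedge\mathsf Oc_l,\qquad \mathsf{go}:=\mathsf{gap}\wedge\mathsf O\neg u,\qquad \mathsf{agree}:=[H]d\vee[H]\neg d,$$
$$\mathsf{Move}(i,j):=\Diamond(\mathsf{old}_i\wedge\neg c_i)\wedge\Box\big(c_j\to(\mathsf{old}_j\vee b)\big)\wedge\bigwedge_{l\ne j}\Box(c_l\to\mathsf{old}_l).$$
The last schema says that at least one token leaves counter $i$, only marked timelines enter counter $j$, and nothing enters the other counters.

Define $\mathsf{Step}_q$ as follows:

- for $\mathrm{inc}(l,q')$, it is $s_{q'}\wedge\mathsf{Move}(0,l)$;
- for $\mathrm{test}(l,q',q'')$, it is $\big(s_{q'}\wedge\mathsf{Move}(0,0)\wedge\Box\neg c_l\big)\vee\big(s_{q''}\wedge\mathsf{Move}(l,0)\big)$;
- for $q=h$, it is $s_h\wedge\mathsf{Move}(0,0)$.

**Definition 5 (The schema $\alpha_P$ and the rule $\rho_P$).** The schema $\alpha_P$ is $[H]$ applied to the conjunction of these clauses:

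1. $(u\wedge\neg\mathsf{gap})\to\big(\mathsf Ou\wedge(v\leftrightarrow\neg\mathsf Ov)\big)$
2. $(\neg u\to s_h)\wedge\bigwedge_{q\ne q'}\neg(s_q\wedge s_{q'})$
3. $\bigwedge_l\Box\big((c_l\wedge\mathsf{old}_l)\to(z\leftrightarrow\neg\mathsf Oz)\big)$
4. $(\mathsf{agree}\wedge\mathsf{go})\to\big(s_{q_0}\wedge\Box((c_0\to\mathsf{old}_0)\wedge\neg c_1\wedge\neg c_2)\big)$
5. $\bigwedge_q\big((\mathsf{agree}\wedge\neg\mathsf{gap}\wedge\mathsf Os_q)\to\mathsf{Step}_q\big)$

With a new letter $f$, the rule $\rho_P$ is
$$\frac{\big(\mathsf O\top\to(f\leftrightarrow\mathsf Of)\big)\wedge(f\to\alpha_P)}{[H]\neg f}.$$

In each case, only the three operators of that case occur. The premise of $\rho_P$ is always unified by taking $\bot$ for $f$.

## 5 Comparison to some related work

Chagrov [Cha92] constructed a decidable modal logic with undecidable admissibility. Wolter and Zakharyaschev [WZ08] proved unification and admissibility undecidable for $\mathsf K$ and $\mathsf{K4}$ with the universal modality. We follow them in reading a unifier off a finite run of a counter machine. Their encoding inspects all configurations at once, through the universal modality or a substitute built from nominals. Here $[\![T]\!]$ never changes the instant, and configurations occupy successive instants.

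Pawlowski [Paw26] recently proved unification undecidable for $\mathsf K$ itself. The closest counterpart of $\mathsf K$ in [JZ22] is the language $\Phi_{\mathtt{HX}}$, whose modalities are $[\![H]\!]\mathsf X$ and $[H]\mathsf X$. Ju and Zhou reduce validity to this language, but unifiability in it differs from unifiability in $\mathsf{SWHTN}$. For $\chi=\langle\!\langle H\rangle\!\rangle\mathsf X\neg e$, the schema
$$(\chi\to[\![H]\!]\mathsf Xx)\wedge(\neg\chi\to[\![H]\!]\mathsf X\neg x)$$
is unified by $x:=\mathsf Y\chi$. It has no unifier in $\Phi_{\mathtt{HX}}$, whose formulas cannot detect the siblings of a moment. Our lower bound allows unifiers that inspect the past, the timeline and other branches. It also applies to a fragment whose validity problem is only coNP-complete (Section 6).

For linear time there are positive results. Unifiability is decidable for the next-moment operator with constants [vG24], and admissibility is decidable for linear temporal logic with since and previous [Ryb07].

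Three further ideas come from earlier work. Counters are represented by sizes of sets in first-order temporal logic with equality [DFL02]. A conserved budget makes a lossy counter machine exact [Sch10]. Jeřábek [Jeř15] exploits the bounded depth of unifiers by extending models beyond that depth. The new step here is to obtain conservation of the budget from bounded depth, without equality or counting in the language.

# Part III

*This part states the lower bound and shows where it stops applying.*

## 6 Limits of axiomatization

**Theorem 6 (Admissibility).** For every critical $S$, and in particular for the full language, admissibility in $\Phi_S$ is $\Pi^0_1$-complete. Hardness holds for rules with one premise that is unifiable.

**Theorem 7 (Unifiability).** Unifiability in $\Phi_S$ is $\Sigma^0_1$-complete if $S$ is critical, and decidable otherwise.

**Corollary 8.** Let $S$ be critical.

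1. No recursively enumerable set of admissible rules of $\Phi_S$ contains all its admissible rules with one unifiable premise. Hence no effective calculus derives exactly the admissible rules.
2. No computable function of a unifiable $S$-schema bounds the least depth of its unifiers. If $P$ first reaches $h$ after $L$ steps, this depth for $\alpha_P$ lies between $L-3$ and $6L+7$.

Here the depth of a substitution is the greatest depth of its values. The appendices prove all three statements.

**Remarks.** The unifiers constructed in case (a) contain no $\mathsf X$, so their values are *moment formulas* in the sense of [JZ22]. The lower bounds for the full language therefore also hold if letters range over moment formulas only.

Validity in fragment (a) is coNP-complete. Hardness comes from propositional logic. For membership, Appendix A shows that a refutable formula of depth $r$ fails at an instant $i\le r+1$. Keep the refuting timeline, and one witness for each false $[\![T]\!]$-subformula at each instant up to $i$. For each kept timeline, also keep an expected timeline through its last expected moment up to $i$, if there is one. In this fragment $[H]\psi$ is equivalent to $e\to\psi$, so induction shows that these polynomially many timelines still refute the formula.

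## 7 Concluding remarks

The completeness theorem of [JZ22] cannot be extended from formulas to admissible rules by any effective system. For unifiability, the obstacle is precisely the interaction of weak historical necessity with a strong necessity and a suitable tense operator.

We have not classified admissibility in the 48 noncritical fragments. Theorem 7 decides their rules with conclusion $\bot$, but arbitrary conclusions remain to be studied.

## References

[Büc62] J. R. Büchi. On a decision method in restricted second order arithmetic. In *Logic, Methodology and Philosophy of Science*. Stanford University Press, 1962.

[Cha92] A. Chagrov. A decidable modal logic with the undecidable admissibility problem for inference rules. *Algebra and Logic* 31, 1992.

[DFL02] A. Degtyarev, M. Fisher, and A. Lisitsa. Equality and monodic first-order temporal logic. *Studia Logica* 72, 2002.

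[Jeř15] E. Jeřábek. Blending margins: the modal logic K has nullary unification type. *Journal of Logic and Computation* 25, 2015.

[JZ22] F. Ju and W. Zhou. Historical/temporal necessities/possibilities, and a logical theory of them in branching time. arXiv:2208.11922.

[Min67] M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[Paw26] P. Pawlowski. Unification for modal logic K is undecidable. A short note. arXiv:2612.01898.

[Ryb07] V. Rybakov. Decidability w.r.t. logical consecutions of linear temporal logic extended by since and previous. *Fundamenta Informaticae* 81, 2007.

[Sch10] Ph. Schnoebelen. Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets. In *MFCS*, 2010.

[vG24] S. van Gool. Unification for temporal logic via duality and automata. Abstract, *TACL*, 2024.

[WZ08] F. Wolter and M. Zakharyaschev. Undecidability of the unification and admissibility problems for modal and description logics. *ACM Transactions on Computational Logic* 9, 2008.

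## A Matches between models

Here is how the proofs fit together. Appendices B–D show, for critical $S$, that
$$P\text{ halts}\iff\alpha_P\text{ is unifiable in }\Phi_S\iff\rho_P\text{ is not admissible in }\Phi_S .$$
This gives the hardness claims and Corollary 8(1). The depth bounds in Lemmas 14 and 15 give Corollary 8(2). The $\Sigma^0_1$ and $\Pi^0_1$ upper bounds follow from Fact 11 by enumerating substitutions. Appendix E treats noncritical $S$.

**Definition 9 (Matches).** Let $I\subseteq\mathbb N$ be an interval and $s$ an integer with $I+s\subseteq\mathbb N$. A relation $Z$ between the accepted timelines of two models is an *$(I,s)$-match* if the following hold whenever $\pi Z\pi'$ and $k\in I$:

- $\pi[k]$ and $\pi'[k+s]$ satisfy the same atoms;
- for each necessity, every member of its domain at $(\pi,k)$ is related to a member of its domain at $(\pi',k+s)$, and conversely.

**Lemma 10.** Let $Z$ be an $(I,s)$-match, $\pi Z\pi'$, and $[k-r,k+r]\subseteq I$. Then $(\pi,k)$ and $(\pi',k+s)$ satisfy the same formulas of depth at most $r$. If $s=0$, it suffices that $[k-r,k+r]\cap\mathbb N\subseteq I$.

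*Proof.* Use induction on formulas, for all $k,r,\pi,\pi'$ at once. Necessities are handled by the second condition on matches. A tense operator moves $k$ by one and lowers the required depth by one. In the case of $\mathsf Y$, either both instants are positive, or $s=0$ and both are zero. ∎

**Fact 11.** Validity is decidable.

*Proof.* Suppose $\phi$ has depth $r$ and fails at $(\pi,i)$. We may assume that every moment lies on an accepted timeline and that atoms outside $\phi$ are false everywhere. If $i>r+1$, replace all moments of instants below $i-r$ by one new root, as in the cutting lemma of [JZ22]. This gives a match on $[i-r,\infty)$. So we may assume $i\le r+1$.

Truncate the tree at instant $2r+1$, and label its moments by the values of the atoms and of $e$. If two models yield bisimilar labelled trees, relate two timelines when their moments are bisimilar at every instant up to $2r+1$. This is a $([0,2r+1],0)$-match. Indeed, every path to the last level extends to an accepted timeline, and it extends to an expected one exactly when its end satisfies $e$. Up to bisimilarity there are finitely many such labelled trees, and they can be listed and checked. ∎

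## B From unifiers to halting runs

**Definition 12 (Combs).** For $g\ge2$, the model $K_g$ has all atoms false and exactly one expected timeline $\tau=\pi_\infty$. Its other accepted timelines are $\pi_n$, for $n\ge1$ with $n\ne g$. The timeline $\pi_n$ coincides with $\tau$ exactly at the instants $k<n$ in case (a), and exactly at the instants $k\le n$ in cases (b) and (c).

So $\pi_n$ is marked exactly at $n$. For $k\ge1$, $\mathsf{gap}$ holds at $(\tau,k)$ iff $k=g$.

Fix $r$. Call an instant $k$ *calm* if $k\ge r+2$ and $|k-g|\ge r+2$. Write $\lceil m\rfloor$ for $\max(-r-1,\min(m,r+1))$, allowing $m=\infty$.

**Lemma 13.** If $k,k'$ are calm and $\lceil n-k\rfloor=\lceil n'-k'\rfloor$, then $(\pi_n,k)$ and $(\pi_{n'},k')$ satisfy the same formulas of depth at most $r$.

*Proof.* Relate $\pi_m$ to $\pi_{m'}$ iff $\lceil m-k\rfloor=\lceil m'-k'\rfloor$. By calmness, every value in $[-r-1,r+1]$ occurs on both sides. Also $\tau$ is related to $\tau$. This handles the temporal domains.

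For $|j|\le r$, the value $\lceil m-k\rfloor$ determines whether $\pi_m$ is on $\tau$ at instant $k+j$. If it is, its historical domains are $\{\tau\}$ and the set of all timelines then on $\tau$. If it is not, they are $\emptyset$ and $\{\pi_m\}$. So the relation is a $([k-r,k+r],k'-k)$-match, and Lemma 10 applies. ∎

**Lemma 14 (Soundness of the encoding).** Let $\sigma$ be a substitution into the full language, of depth at most $r$. If $\sigma\alpha_P$ holds all along $\tau$ in $K_{2r+6}$, then $P$ halts within $r+3$ steps.

*Proof.* We omit $\sigma$ from the notation. Put $g=2r+6$ and $m=r+3$. For $-m-1\le t\le m$, let $k_t=g+t$ in case (a), and $k_t=g-t$ otherwise. Then $k_t\ominus1=k_{t-1}$. For $t=\pm m$, both $k_t$ and $k_{t-1}$ are calm.

Clauses 1–5 hold along $\tau$. So does $\mathsf{agree}$, because $\tau$ is the only expected timeline.

**The states.** Let $t=\pm m$. By Lemma 13, $v$ has the same value at $(\tau,k_t)$ and $(\tau,k_{t-1})$. Clause 1 then makes $u$ false at $(\tau,k_t)$.

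By clause 1 and induction, $u$ is false at $(\tau,k_t)$ for $-m\le t<0$. Hence $s_h$ holds at these points, and $\mathsf{go}$ holds at $(\tau,k_0)$.

By clauses 2, 4 and 5, exactly one state letter $s_{q(t)}$ holds at $(\tau,k_t)$ for each $t\in[-m,m]$. We have $q(0)=q_0$ and $q(m)=h$. For $t\ne-m,0$, the schema $\mathsf{Step}_{q(t-1)}$ holds at $(\tau,k_t)$. Choose a true disjunct of it, and let $\mathsf{Move}(i_t,j_t)$ be the move in that disjunct.

**The two ends have equally many tokens.** Let $R_t$ be the domain of $\Box$ at $(\tau,k_t)$. It is $\mathtt{AT}$ in cases (a) and (b), and $\{\pi_n\mid n\ge k_t\}$ in case (c). Let $N_l(t)$ be the number of members of $R_t$ satisfying $c_l$ at instant $k_t$.

Let $t=\pm m$, and take $\pi_n\in R_t$ with $|n-k_t|\ge r+2$. This timeline is not marked at $k_t$. By Lemma 13, neither $c_l$ nor $z$ changes value on it between $k_{t-1}$ and $k_t$. Clause 3 therefore makes $c_l$ false on it.

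The remaining timelines are $\pi_{k_t+o}$ with $|o|\le r+1$. For each $o$, membership in $R_t$ is the same for $t=-m$ and $t=m$. By Lemma 13, so is the value of $c_l$. Thus
$$N_l(-m)=N_l(m)<\infty.\tag{$*$}$$

**No token is lost.** A member of $R_t$ satisfying $\mathsf{old}_l$ is counted in $N_l(t-1)$. In case (c), this is because an unmarked member of $R_t$ belongs to $R_{t-1}$. At most one member of $R_t$ is marked. So the moves give
$$N_l(t)\le N_l(t-1)-\mathbf 1_{l=i_t}+\mathbf 1_{l=j_t}\qquad(-m<t\le m,\ t\ne0).$$
Clause 4 gives $N_l(0)\le N_l(-1)$ for every $l$, and $N_1(0)=N_2(0)=0$. In particular, all these numbers are finite.

Adding the inequalities over all $t$ and $l$ yields $\sum_lN_l(m)\le\sum_lN_l(-m)$. By $(*)$ this is an equality. Hence every one of the inequalities is an equality.

**The run.** Increments and decrements are therefore exact. If the first disjunct of a test on $l$ is chosen at $t$, then $N_l(t-1)=N_l(t)=0$. If the second is chosen, then $N_l(t-1)=N_l(t)+1>0$. So $(q(t),N_1(t),N_2(t))$, for $0\le t\le m$, is the run of $P$. Finally, $q(m)=h$. ∎

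## C From halting runs to unifiers

**Lemma 15 (Completeness of the encoding).** If $P$ halts after $L$ steps, then $\alpha_P$ has a unifier of depth at most $6L+7$ that uses only the three operators of the case under consideration.

*Proof.*

**A schedule for the tokens.** Put $n=L+1$ and $D=3L+3$. Let $q_t$ be the state after $t$ steps. For $t\ge1$, let $(i_t,j_t)$ be $(0,l)$ if step $t$ increments $l$, $(l,0)$ if it decrements $l$, and $(0,0)$ otherwise.

Define sets of integers $B_l(t)$, starting from $B_0(0)=\{-n,\dots,-1\}$ and $B_1(0)=B_2(0)=\emptyset$. At step $t\ge1$, remove the least element of $B_{i_t}$ and then add $t$ to $B_{j_t}$.

The three sets always have $n$ elements in total. The sizes of $B_1$ and $B_2$ are the counter values, whose sum is at most $L$. So every removal is possible. No set ever contains $0$.

Put $A_l(t)=\{t-m\mid m\in B_l(t)\}$. After step $L$, only $B_0$ is nonempty and it behaves as a queue. So for $t\ge L+n$,
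$$A_0(t)=\{0,\dots,n-1\},\qquad A_1(t)=A_2(t)=\emptyset .$$
All members of all $A_l(t)$ are at most $L+2n<D$.

**The substitution.** Let $\mathsf{last}_t:=\mathsf O^t\mathsf{gap}\wedge\bigwedge_{j<t}\neg\mathsf O^j\mathsf{gap}$, and put
$$\sigma u=\bigvee_{t<D}\mathsf{last}_t,\qquad \sigma v=\bigvee_{t<D,\ t\text{ odd}}\mathsf{last}_t,\qquad \sigma z=\bigvee_{a<D,\ a\text{ odd}}\mathsf O^ab .$$
Define the mutually exclusive *phases*
$$\mathsf{ph}_t:=\mathsf{last}_t\wedge\mathsf O^t\sigma(\mathsf{go})\quad(t<D),\qquad \mathsf{ph}_D:=\neg\sigma u .$$
Let $\mathsf{ph}^*_t$ be $\mathsf{ph}_t$ in cases (a) and (b), and $[H]\mathsf{ph}_t$ in case (c). Put
$$\sigma s_q=\bigvee_{t\le D,\ q_t=q}\mathsf{ph}_t,\qquad \sigma c_l=\bigvee_{t\le D}\ \bigvee_{a\in A_l(t)}(\mathsf{ph}^*_t\wedge\mathsf O^ab).$$

In cases (a) and (b), put $\sigma d=\top$. In case (c), list the formulas $\mathsf{ph}_t$ and $\mathsf X\mathsf{ph}_t$, for $t\le D$, as $\theta_1,\theta_2,\dots$. Let $\mathsf{split}_p:=\langle H\rangle\theta_p\wedge\langle H\rangle\neg\theta_p$, and put
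$$\sigma d=\bigvee_p\Big(\theta_p\wedge\mathsf{split}_p\wedge\bigwedge_{p'<p}\neg\mathsf{split}_{p'}\Big).$$
If some $\mathsf{split}_p$ holds at a moment, then $\sigma d$ coincides there with the first such $\theta_p$, and $\sigma(\mathsf{agree})$ fails. So in case (c), $\sigma(\mathsf{agree})$ implies that all expected timelines through the moment agree on every $\theta_p$.

The depth of $\sigma$ is at most $2D+1=6L+7$. Fix a model, an expected timeline $\pi$ and an instant $k$. We verify the five clauses at $(\pi,k)$, again omitting $\sigma$. Let $R$ be the domain of $\Box$ there. Say that $\lambda\in R$ has *age* $a$ if it is marked at $k\ominus a$. A timeline has at most one age.

**Clauses 1–3.** If $u\wedge\neg\mathsf{gap}$ holds, then $\mathsf{last}_t$ holds for a unique $t$ with $0<t<D$. So $\mathsf{last}_{t-1}$ holds at $k\ominus1$, which gives clause 1.

Clause 2 holds because phases are exclusive and $q_D=h$.

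A timeline satisfying $c_l\wedge\mathsf{old}_l$ has an age $a$ with $0<a<D$. On it, $z$ and $\mathsf Oz$ record the parities of $a$ and $a-1$. This gives clause 3.

**Preparation for clauses 4 and 5.** Assume the antecedent of clause 4, or of the conjunct for $q$ in clause 5. By the definition of phases, some $\mathsf{ph}_t$ holds at $(\pi,k\ominus1)$ and some $\mathsf{ph}_{t'}$ holds at $(\pi,k)$, where:

- for clause 4, $t=D$ and $t'=0$;
- for clause 5, $q_t=q$ and $t'=\min(t+1,D)$.

We claim that for $\lambda\in R$, at $(\lambda,k)$,
$$c_l\iff\lambda\text{ has an age in }A_l(t'),\qquad \mathsf{old}_l\iff\lambda\text{ has an age in }A_l(t)+1.\tag{$**$}$$
In cases (a) and (b) this is immediate, since phases do not depend on the timeline.

In case (c), $\mathsf{agree}$ makes $\mathsf{ph}^*_{t'}$ the only starred phase true at $\pi[k]$. This proves the first equivalence. If $\lambda$ is marked at $k$, both sides of the second are false. Otherwise $\lambda[k+1]$ is expected. All expected timelines through it pass through $\pi[k]$, and hence satisfy $\mathsf{ph}_t$ at $k+1$. So $\mathsf{ph}^*_t$ is the only starred phase true at $\lambda[k+1]$, which proves the second equivalence.

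**Clause 4.** The phase $\mathsf{ph}_0$ gives $s_{q_0}$. The rest follows from $(**)$, because $A_0(0)=A_0(D)+1$ and $A_1(0)=A_2(0)=\emptyset$.

**Clause 5.** We have $q_{t'}=q_{t+1}$ and $A_l(t')=A_l(t+1)$. The sets $A_l(t+1)$ arise from the sets $A_l(t)+1$ by removing one number $a\ge1$ from the set with index $i_{t+1}$, and adding $0$ to the set with index $j_{t+1}$.

Take the disjunct of $\mathsf{Step}_q$ that describes step $t+1$ of the run. Its state letter is true, and its $\Box$-conjuncts are true by $(**)$. For its $\Diamond$-conjunct, it suffices to find a member of $R$ of age $a$.

- If $t=D$, then $1\le a\le n$. Since $u$ fails at $k\ominus1$, there is no gap on $\pi$ at $k\ominus1,\dots,k\ominus D$.
- If $t<D$, then $a=t+1-m$ for some $m\ne0$ with $-n\le m\le t$. Since $\mathsf{ph}_t$ holds at $k\ominus1$, the only gap on $\pi$ among $k\ominus1,\dots,k\ominus(t+1+D)$ is at $k\ominus(t+1)$.

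These instants also exist in case (a): there instant $0$ is a gap, so $u$ can fail only at instants at least $D$.

Thus $\mathsf{gap}$ is false at $(\pi,k\ominus a)$, and some $\lambda$ in the domain of $\Box$ there is marked. In cases (a) and (b), clearly $\lambda\in R$. In case (c), $\lambda$ passes through $\pi[k+a]$ and hence through $\pi[k]$, so again $\lambda\in R$. Its age is $a$. ∎

## D Rules with a unifiable premise

**Lemma 16.** Let $S$ include the three operators of the case under consideration. Then $\rho_P$ is admissible in $\Phi_S$ iff $P$ does not halt.

*Proof.* If $P$ halts, extend the unifier of Lemma 15 by $\sigma f=\top$. The premise becomes valid. The conclusion becomes $[H]\neg\top$, which is not valid.

Conversely, let $\sigma$, of depth at most $r$, unify the premise but not the conclusion. By the premise, $\sigma f$ is constant along every accepted timeline of every model. By the failure of the conclusion, it is true along an expected timeline $\pi$ of some model $\mathfrak M$. Put $K=K_{2r+6}$.

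Build $\mathfrak M'$ from the moments of instants at most $r$ that lie on accepted timelines of $\mathfrak M$.

- Above each expected moment of instant $r$, attach a copy of $K$ whose root is the only child of that moment.
- Above each other moment of instant $r$, attach one infinite ray with all atoms false.

The accepted timelines are those continuing along such a ray or along an accepted timeline of a copy of $K$. The expected ones are those continuing along a copy of $\tau$.

Having the same moments up to instant $r$ is a $([0,r],0)$-match between $\mathfrak M$ and $\mathfrak M'$. Let $\pi'$ continue $\pi[0],\dots,\pi[r]$ along a copy of $\tau$. By Lemma 10, $\sigma f$ holds at $(\pi',0)$, and hence all along $\pi'$.

Now relate each timeline of $K$ to all its copies in $\mathfrak M'$, and relate $\pi_1$ also to all timelines ending in the added rays. Since $\pi_1$ is off $\tau$ from instant $2$ on, this is a $([2,\infty),r+1)$-match. So $\sigma f$ holds at $(\tau,r+2)$ in $K$, and hence all along $\tau$.

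By the premise, $\sigma\alpha_P$ holds all along $\tau$. By Lemma 14, $P$ halts. ∎

## E Decidability for noncritical sets

Let $S$ be noncritical, and let $\alpha$ be an $S$-schema of depth $r$. Replacing atoms by $\bot$ preserves validity. So it suffices to search for unifiers whose values are *closed*, that is, contain no atoms.

### E.1 Sets without tense operators

Make all atoms false. Classify a pair $(\pi,i)$ by its value of $e$ and by the set of values that $e$ takes at instant $i$. There are four classes. For two pairs in the same class, relating timelines with equal values of $e$ gives a match on a one-instant interval.

So there are at most 16 closed formulas in $\Phi_S$ up to equivalence. Using Fact 11, compute representatives by closing $\{\bot\}$ under the connectives, and test the finitely many substitutions.

### E.2 Profiles

Assume from now on that $S$ has a tense operator. If $\mathsf X\notin S$, the truth of a formula of $\Phi_S$ depends only on the moment. Then $[\![H]\!]$ can be erased from schemata and substitutions. Since $S$ is noncritical, we may therefore assume
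$$[H]\notin S\qquad\text{or}\qquad S\subseteq\{\mathsf X,\mathsf Y,[H],[T]\}.$$

For a timeline, let $\delta\in\mathbb N\cup\{\infty\}$ be the first instant at which $e$ fails on it. Every value occurs in some model. We have $\delta=0$ iff $\mathtt{ET}=\emptyset$, and expected timelines have $\delta=\infty$.

**Definition 17 (Profiles).** A *profile* is a Boolean combination of the following *tests* on $(\delta,i)$:

- $i=n$, for $n\in\mathbb N$, available if $\mathsf Y\in S$;
- $\delta=0$, available if $[T]\in S$;
- $i+n<\delta$, for $n\in\mathbb Z$, available if $[H]\in S$, where $n>0$ requires $\mathsf X\in S$ and $n<0$ requires $\mathsf Y\in S$.

**Lemma 18.** The closed formulas of $\Phi_S$ express exactly the profiles.

*Proof.* The tests are expressed by $\mathsf Y'^n\mathsf Y\bot$, by $[T]\bot$, and by $\mathsf X^ne$ or $\mathsf Y^{-n}e$.

Conversely, the operators transform a profile $F$ as follows.

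- $\mathsf X$ gives $F(\delta,i+1)$.
- $\mathsf Y$ gives "$i=0$ or $F(\delta,i-1)$".
- $[H]$ gives "$i\ge\delta$ or $F(\infty,i)$".
- $[T]$ gives "$\delta=0$ or $F(\infty,i)$".

Each result is a profile when the operator is in $S$. A strong necessity occurs only if $[H]\notin S$. Then $F$ does not depend on the choice of timeline within a model, so it is unchanged. ∎

Let $\Sigma$ be the set of truth assignments to the letters of $\alpha$. By Lemma 18, a closed substitution amounts to a family of words $W_\delta\in\Sigma^\omega$ such that $W_\delta(i)$ is determined by finitely many tests.

By the displayed transformations, the value of the instance at $(\delta,i)$ is computed from the following data:

- the entries of $W_\delta$ and $W_\infty$ at positions within distance $r$ of $i$;
- which of these positions exist, and which lie below $\delta$;
- whether $\delta=0$.

Let $\mathrm{Row}(\delta,W,U)$ say that this value is true for every $i$ when $W_\delta=W$ and $W_\infty=U$. This condition, and its version for $\delta=\infty$, are effectively expressible in monadic second-order logic (MSO) over $(\mathbb N,<)$. Truth of MSO sentences over $(\mathbb N,<)$ is decidable [Büc62]. It remains to express unifiability by such a sentence.

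### E.3 Sets without $[H]$

A family consists of $W_0$ and one word $U$ shared by all $\delta>0$. Both are eventually constant. They are constant if $\mathsf Y\notin S$, and equal if $[T]\notin S$. Unifiability means that some such pair satisfies $\mathrm{Row}(0,W_0,U)$ and $\mathrm{Row}(\infty,U,U)$. This is an MSO sentence.

### E.4 Sets with $[H]$ and without $\mathsf Y$

Here $\mathsf X\in S$. A family is given by an eventually constant word $G$ and a constant word $W_0$. For $0<\delta<\infty$ we have $W_\delta(i)=G(\max(\delta-i,0))$, and $W_\infty$ is constantly the limit of $G$. If $[T]\notin S$, the value of $W_0$ must be $G(0)$.

For $0<\delta<\infty$, put $m=\max(\delta-i,0)$. The value of the instance is determined by $\min(m,r+1)$, the entries $G(\max(m-j,0))$ for $0\le j\le r$, and the limit of $G$. Requiring truth for all $m$, and also for $\delta=0$ and $\delta=\infty$, is an MSO condition on $G$ and $W_0$.

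### E.5 Sets with $[H]$ and $\mathsf Y$

Given $U\in\Sigma^\omega$, $a\in\Sigma$ and $\delta\in\mathbb N$, call a word $W$ *$\delta$-good* if:

- $\mathrm{Row}(\delta,W,U)$ holds;
- $W$ is eventually constant, and its limit is $a$ unless both $\delta=0$ and $[T]\in S$;
- if $\mathsf X\notin S$, then $W$ agrees with $U$ below $\delta$.

**Lemma 19.** $\alpha$ is unifiable in $\Phi_S$ iff there are $U$, $a$ and $m$ such that:

1. $U$ is constant from $m$ on, and $\mathrm{Row}(\infty,U,U)$ holds;
2. for every $\delta\in\mathbb N$ there is a $\delta$-good word;
3. for some $\delta^*>m+2r$, some $\delta^*$-good word $W^*$ agrees with $U$ on $[0,m+2r]$.

*Proof.* Given a closed unifier, take $U=W_\infty$ and let $a$ be the limit of $W_1$. Since only finitely many tests are used, $U$ is constant from some $m$ on and every $W_\delta$ is $\delta$-good. Every sufficiently large $\delta$ can serve as $\delta^*$.

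Conversely, assume the three conditions. Put $W_\infty=U$, and choose a $\delta$-good word $W_\delta$ for each $\delta<\delta^*$. For $p\ge0$, obtain $W_{\delta^*+p}$ by inserting $p$ copies of $U(m)$ into $W^*$ at position $m$.

The data determining the value at $(\delta^*+p,i)$ equal those at $(\delta^*,i')$, where
$$i'=\begin{cases}i&\text{if }i\le m+r,\\ m+r&\text{if }m+r\le i\le m+r+p,\\ i-p&\text{if }i\ge m+r+p.\end{cases}$$
So the value is true everywhere.

It remains to see that finitely many tests determine the family. Choose $n>\delta^*$ such that all $W_\delta$ with $\delta\le\delta^*$ are constant from $n$ on.

For each fixed $i<n$, we have $W_\delta(i)=U(i)$ for all sufficiently large $\delta$. If $\mathsf X\notin S$, this holds for all $\delta>i$. So finitely many tests suffice for these $i$.

Now let $i\ge n$. If $\delta=0$ and $[T]\in S$, the value is constant and the test $\delta=0$ is available. In all other cases,
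$$W_\delta(i)=W^*\big(\max(i-\delta+\delta^*,\,m)\big).$$
This is a function of $i-\delta$ that is eventually constant in both directions. If $\mathsf X\notin S$, it is constant for $i-\delta<0$. Again finitely many tests suffice. By Lemma 18, the family comes from an $S$-substitution. ∎

The three conditions of Lemma 19 form an MSO sentence. This completes the proof of Theorem 7.
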